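# A Columnwise Proof of the Error Bound for Scalable Column-Based Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the relative-error bound of Pi *et al.* [2013] for divide-and-combine column selection. The proof bounds the distance from a single column to a subspace and then sums over the columns. It forms no interpolation matrix, and in the Frobenius case it uses no operator norm. We obtain all four theorems of Pi *et al.* with their original hypotheses and constants. A short refinement gives a strictly smaller constant.

## 1 Introduction

A data set of $n$ instances with $m$ features is often summarized by a low-rank approximation of its $m\times n$ matrix. The truncated singular value decomposition (SVD) is the most accurate summary of a given rank $k$. A summary built from actual columns is easier to interpret and can be almost as accurate [Drineas *et al.*, 2008; Boutsidis *et al.*, 2011], but good columns are expensive to find in a large matrix.

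Pi *et al.* [2013] reduce this cost by splitting the matrix into blocks of $l$ columns, keeping $k$ columns from each block, and selecting again among those kept. Their main guarantee (their Theorem 3) bounds the expected Frobenius error by
$$2\sqrt{kl}\,(\Delta_{LF}+\Delta_{CF})+\Delta_{LF}$$
times the best rank-$k$ error. Here $\Delta_{LF}$ and $\Delta_{CF}$ are the error ratios of the two base algorithms. Their proof first treats a block low-rank surrogate of the data, using the spectral norm of an interpolation matrix. It then transfers the hypothesis to the surrogate and the conclusion back to the data, conditioning on the surrogate along the way.

We work with the data columns directly. The final selection supplies a subspace of dimension at most $k$ that is close to the kept columns. Up to the block approximation errors, every column is a bounded combination of $k$ kept columns, so it is close to the same subspace. Written out, this is the scalar inequality (3) below, and summing it gives the bound.

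Section 2 fixes notation. Section 3 recalls the algorithm and the closest earlier arguments. Section 4 contains the proofs and compares them with the original ones, and Section 5 concludes.

## 2 Preliminaries

For a vector $\mathbf v$, we write $\|\mathbf v\|$ for its Euclidean norm and $\mathbf v_S$ for its restriction to an index set $S$. For a matrix $\mathbf A$, we write $\mathbf a_j$ for its $j$-th column, $\mathbf A_{(:,S)}$ for the columns indexed by $S$, and $\mathbf A^+$ for its pseudoinverse. The norm $\|\mathbf A\|_\xi$ is the Frobenius norm when $\xi=\mathrm F$ and the spectral norm when $\xi=2$.

### 2.1 Truncated Singular Value Decomposition

The truncated SVD $\mathbf A_k$ is a closest matrix to $\mathbf A$ of rank at most $k$, in both norms (the Eckart–Young–Mirsky theorem). Every column submatrix of $\mathbf M_k$ has rank at most $k$. Hence, for $\mathbf A=\mathbf M_{(:,S)}$,
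$$\|\mathbf A-\mathbf A_k\|_\xi\le\|(\mathbf M-\mathbf M_k)_{(:,S)}\|_\xi\le\|\mathbf M-\mathbf M_k\|_\xi. \tag{1}$$

### 2.2 Column-based Matrix Factorization (CX)

A CX algorithm returns a matrix $\mathbf C$ made of columns of its input. Given $\mathbf C$, call a matrix *admissible* if it has rank at most $k$ and its columns lie in the column space of $\mathbf C$. We write $\Pi^\xi_{\mathbf C,k}(\mathbf A)$ for an admissible matrix closest to $\mathbf A$ in the norm $\|\cdot\|_\xi$.

### 2.3 Interpolative Decomposition (ID)

An ID algorithm takes a matrix of rank at most $k$ and picks $k$ of its columns. Every column is then a linear combination of those picked, with coefficients in $[-2,2]$ [Gu and Eisenstat, 1996; Cheng *et al.*, 2005]. As in Pi *et al.*, this property is part of the specification of the algorithm being analyzed.

## 3 Methodology

### 3.1 Framework

Let $\mathbf M\in\mathbb R^{m\times n}$ with $n=tl$ and $l\ge k\ge1$. The algorithm of Pi *et al.* has four stages.

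**Divide** Partition the column indices into sets $I_1,\dots,I_t$ of size $l$, and put $\mathbf M^{(i)}=\mathbf M_{(:,I_i)}$.

**Approximation** Approximate each $\mathbf M^{(i)}$ by a matrix $\widehat{\mathbf M}^{(i)}$ of rank at most $k$. Let $\mathbf Z\in\mathbb R^{m\times n}$ be the residual, with blocks $\mathbf Z^{(i)}=\mathbf M^{(i)}-\widehat{\mathbf M}^{(i)}$.

**Selection** Run ID on each $\widehat{\mathbf M}^{(i)}$, whose columns are $\mathbf m_j-\mathbf z_j$ for $j\in I_i$. This gives a set $J_i\subseteq I_i$ of size $k$ and coefficients $|x_{aj}|\le2$ such that
$$\mathbf m_j=\mathbf z_j+\sum_{a\in J_i}x_{aj}(\mathbf m_a-\mathbf z_a)\qquad(j\in I_i). \tag{2}$$

**Ensemble** Put $J=J_1\cup\dots\cup J_t$ and $\mathbf B=\mathbf M_{(:,J)}$. Run a CX algorithm on $\mathbf B$ and output the resulting matrix $\mathbf C$.

### 3.2 Related Work

We know of no published proof of the bound other than the original one. Parallel column selection is also studied by Demmel *et al.* [2013], Farahat *et al.* [2013] and Altschuler *et al.* [2016], for different algorithms.

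The error of an ID computed from an approximation of the data is well understood for a single block. See Lemma 5.1 of Halko *et al.* [2011], Lemma 4.1 of Sorensen and Embree [2016], and Lemma 3.2 of Voronin and Martinsson [2017]. These arguments can be adapted to shorten the original proof, but they still estimate the spectral norm of an interpolation matrix or an oblique projector.

Applying the triangle inequality to one column with bounded coefficients is also a known device. Chierichetti *et al.* [2017, Theorem 3] use it for entrywise $\ell_p$ approximation. Closest to our argument are Lemmas 4.1 and 4.3 of Indyk *et al.* [2019], which use it to bound the largest distance from a point set to a $(k-1)$-dimensional subspace. Our contribution is to apply this device to the subspace supplied by the ensemble stage. Summing over the columns then gives the guarantees of Pi *et al.* in both norms, with no loss in the constants.

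## 4 Theoretical Analysis

We first prove a bound that holds for every outcome of the algorithm, and then take its expectation. Each theorem below implies the theorem of Pi *et al.* with the same number. The main guarantee, Theorem 3, needs only (1) and Theorem 1.

### 4.1 Main Results

**Theorem 1.** *For every matrix $\mathbf C$ with $m$ rows and every admissible $\mathbf Y\in\mathbb R^{m\times kt}$,*
$$\|\mathbf M-\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf M)\|_{\mathrm F}\le\|\mathbf Z\|_{\mathrm F}+2\sqrt{kl}\,\big(\|\mathbf B-\mathbf Y\|_{\mathrm F}+\|\mathbf Z\|_{\mathrm F}\big).$$

*Proof.* Let $V$ be the column space of $\mathbf Y$, and let $p(\mathbf v)$ be the Euclidean distance from $\mathbf v$ to $V$. Define $\mathbf d,\mathbf e\in\mathbb R^n$ by $d_j=p(\mathbf m_j)$ and $e_j=p(\mathbf z_j)$. For $j\in I_i$,
$$d_j\overset{(a)}{\le}e_j+2\sum_{a\in J_i}(d_a+e_a)\overset{(b)}{\le}e_j+2\sqrt k\,\|(\mathbf d+\mathbf e)_{J_i}\|. \tag{3}$$
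Step (a) applies the seminorm $p$ to (2), and step (b) is the Cauchy–Schwarz inequality. The last term is the same for all $l$ indices in $I_i$, so its squares sum over $j=1,\dots,n$ to $4kl\|(\mathbf d+\mathbf e)_J\|^2$. The triangle inequality now gives
$$\|\mathbf d\|\le\|\mathbf e\|+2\sqrt{kl}\,\big(\|\mathbf d_J\|+\|\mathbf e\|\big). \tag{4}$$
Projecting the columns of $\mathbf M$ onto $V$ gives an admissible matrix with Frobenius error $\|\mathbf d\|$. Since $V$ contains $\mathbf 0$ and the columns of $\mathbf Y$, we have $\|\mathbf e\|\le\|\mathbf Z\|_{\mathrm F}$ and $\|\mathbf d_J\|\le\|\mathbf B-\mathbf Y\|_{\mathrm F}$. □

**Theorem 2.** *For every matrix $\mathbf C$ with $m$ rows and every admissible $\mathbf Y\in\mathbb R^{m\times kt}$,*
$$\|\mathbf M-\Pi^{2}_{\mathbf C,k}(\mathbf M)\|_2\le\|\mathbf Z\|_2+2\sqrt{kl}\,\big(\|\mathbf B-\mathbf Y\|_2+\|\mathbf Z\|_2\big).$$

*Proof.* Let $\mathbf P$ be the orthogonal projector onto the column space $V$ of $\mathbf Y$. The matrix $\mathbf{PM}$ is admissible, so we may assume $\mathbf M\ne\mathbf{PM}$. Let $\mathbf u$ be a leading unit left singular vector of $\mathbf M-\mathbf{PM}$. Then $\mathbf u\perp V$.

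The derivation of (4) holds for any seminorm, and we take $p(\mathbf v)=|\mathbf u^\top\mathbf v|$. The three quantities in (4) become
$$\begin{aligned}
\|\mathbf d\|&=\|\mathbf u^\top(\mathbf M-\mathbf{PM})\|=\|\mathbf M-\mathbf{PM}\|_2,\\
\|\mathbf d_J\|&=\|\mathbf u^\top(\mathbf B-\mathbf Y)\|\le\|\mathbf B-\mathbf Y\|_2,\\
\|\mathbf e\|&=\|\mathbf u^\top\mathbf Z\|\le\|\mathbf Z\|_2. \qquad\square
\end{aligned}$$

Theorems 1 and 2 of Pi *et al.* concern the case $\mathbf Z=\mathbf 0$, in which the blocks already have rank at most $k$. In that case, take $\mathbf Y=\Pi^\xi_{\mathbf C,k}(\mathbf B')$ for any fixed $\mathbf B'\in\mathbb R^{m\times kt}$ and average over $\mathbf C$. This gives
$$\mathbb E\|\mathbf M-\Pi^\xi_{\mathbf C,k}(\mathbf M)\|_\xi\le2\sqrt{kl}\;\mathbb E\|\mathbf B-\Pi^\xi_{\mathbf C,k}(\mathbf B')\|_\xi,$$
which contains both of their statements.

### 4.2 Theoretical Analysis for CX

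The base algorithms may now be randomized, and $\mathbb E$ averages over all their randomness. We write $\mathbf M^{(i)}_k$ for the truncated SVD of $\mathbf M^{(i)}$. The use of (1) to bound the base errors follows Pi *et al.*

**Theorem 3.** *Suppose that $\Delta_{LF},\Delta_{CF}\ge1$ satisfy*
$$\mathbb E\|\mathbf M^{(i)}-\widehat{\mathbf M}^{(i)}\|_{\mathrm F}^2\le\Delta_{LF}^2\|\mathbf M^{(i)}-\mathbf M^{(i)}_k\|_{\mathrm F}^2\quad(1\le i\le t),$$
$$\mathbb E\big[\|\mathbf B-\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf B)\|_{\mathrm F}\,\big|\,\mathbf B\big]\le\Delta_{CF}\|\mathbf B-\mathbf B_k\|_{\mathrm F}.$$
*Then*
$$\mathbb E\|\mathbf M-\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf M)\|_{\mathrm F}\le\big[2\sqrt{kl}\,(\Delta_{LF}+\Delta_{CF})+\Delta_{LF}\big]\,\|\mathbf M-\mathbf M_k\|_{\mathrm F}.$$

*Proof.* Take expectations in Theorem 1 with $\mathbf Y=\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf B)$. The second hypothesis and (1) give $\mathbb E\|\mathbf B-\mathbf Y\|_{\mathrm F}\le\Delta_{CF}\|\mathbf M-\mathbf M_k\|_{\mathrm F}$. Also,
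$$(\mathbb E\|\mathbf Z\|_{\mathrm F})^2\overset{(a)}{\le}\sum_i\mathbb E\|\mathbf Z^{(i)}\|_{\mathrm F}^2\overset{(b)}{\le}\Delta_{LF}^2\sum_i\|(\mathbf M-\mathbf M_k)_{(:,I_i)}\|_{\mathrm F}^2=\Delta_{LF}^2\|\mathbf M-\mathbf M_k\|_{\mathrm F}^2.$$
Step (a) is Jensen's inequality, and step (b) uses the first hypothesis and (1). □

**Theorem 4.** *Suppose that the two hypotheses of Theorem 3 hold in the spectral norm, with $\Pi^2_{\mathbf C,k}$, $\Delta_{LS}$ and $\Delta_{CS}$ in place of $\Pi^{\mathrm F}_{\mathbf C,k}$, $\Delta_{LF}$ and $\Delta_{CF}$. Then*
$$\begin{aligned}
\mathbb E\|\mathbf M-\mathbf{CC}^+\mathbf M\|_2&\le\mathbb E\|\mathbf M-\Pi^2_{\mathbf C,k}(\mathbf M)\|_2\\
&\le\big[2\sqrt{kl}\,(\sqrt t\,\Delta_{LS}+\Delta_{CS})+\sqrt t\,\Delta_{LS}\big]\,\|\mathbf M-\mathbf M_k\|_2.
\end{aligned}$$

*Proof.* The orthogonal projector $\mathbf I-\mathbf{CC}^+$ maps $\mathbf M-\Pi^2_{\mathbf C,k}(\mathbf M)$ to $\mathbf M-\mathbf{CC}^+\mathbf M$. This gives the first inequality.

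For the second, take expectations in Theorem 2 with $\mathbf Y=\Pi^2_{\mathbf C,k}(\mathbf B)$. The hypotheses and (1) give $\mathbb E\|\mathbf B-\mathbf Y\|_2\le\Delta_{CS}\|\mathbf M-\mathbf M_k\|_2$ and
$$(\mathbb E\|\mathbf Z\|_2)^2\overset{(a)}{\le}\sum_i\mathbb E\|\mathbf Z^{(i)}\|_2^2\le t\,\Delta_{LS}^2\|\mathbf M-\mathbf M_k\|_2^2.$$
Step (a) uses Jensen's inequality and $\mathbf Z\mathbf Z^\top=\sum_i\mathbf Z^{(i)}\mathbf Z^{(i)\top}$. □

### 4.3 Discussion

**(1) What is simpler.** Three parts of the original proof of Theorem 3 are no longer needed.

- *The interpolation matrix.* The original proof assembles a block-diagonal matrix $\widehat{\mathbf X}$. It then uses the rank of a product, the inequality $\|\mathbf A\widehat{\mathbf X}\|_{\mathrm F}\le\|\mathbf A\|_{\mathrm F}\|\widehat{\mathbf X}\|_2$, the spectral norm of a block-diagonal matrix, and a comparison of the two norms. Here $2$ is the coefficient bound, $\sqrt k$ comes from Cauchy–Schwarz, and $\sqrt l$ comes from counting the columns of a block.
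- *The surrogate problem.* The original proof passes from $\mathbf B$ to the selected columns of the surrogate $\widehat{\mathbf M}=\mathbf M-\mathbf Z$, then to $\Pi^{\mathrm F}_{\mathbf C,k}(\widehat{\mathbf M})$, and then back to $\mathbf M$. Here we project $\mathbf M$ once, onto $V$.
- *Conditioning on the surrogate.* The original proof applies its Theorem 1 conditionally on $\widehat{\mathbf M}$ and appeals to the determinism of ID. Here probability enters only at the last step.

The estimates of the base errors in Section 4.2 are retained from the original. That proof is itself short, so the gain lies in having fewer steps and more elementary tools.

**(2) A smaller constant.** Inequality (3) is wasteful on the selected columns. Let $K$ be the complement of $J$, and put $\tau=2\sqrt{k(l-k)}$ and $\gamma=\sqrt{1+\tau^2}$. Use (3) only for the $l-k$ unselected columns of each block, and then apply Cauchy–Schwarz:
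$$\|\mathbf d_K\|\le\tau\|\mathbf d_J\|+\tau\|\mathbf e_J\|+\|\mathbf e_K\|\le\tau\|\mathbf d_J\|+\gamma\|\mathbf e\|.$$
Thus the nonnegative pair $(\|\mathbf d_J\|,\|\mathbf d_K\|)$ is coordinatewise at most $\|\mathbf d_J\|(1,\tau)+(0,\gamma\|\mathbf e\|)$. Taking lengths gives
$$\|\mathbf d\|\le\gamma\big(\|\mathbf d_J\|+\|\mathbf e\|\big).$$
With this in place of (4), the factors in Theorems 3 and 4 become
$$\gamma\,(\Delta_{LF}+\Delta_{CF})\qquad\text{and}\qquad\gamma\,(\sqrt t\,\Delta_{LS}+\Delta_{CS}).$$
Both are strictly smaller than before, since $\gamma^2=4kl-4k^2+1<4kl$. The constant $\gamma$ is familiar from Gu and Eisenstat [1996]. For a single block, Sorensen and Embree [2016] avoid the additive term through a norm identity for oblique projectors, which is not needed here.

**(3) Scope.** Inequality (3) bounds the error of each individual column, for every subspace and indeed for every seminorm. The proofs allow a randomized ID algorithm and dependence between the blocks. They also allow blocks of unequal sizes between $k$ and $l$, because the last term of (3) is then counted at most $l$ times.

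## 5 Conclusion

We have derived the error bounds for divide-and-combine column selection from one inequality about a single column. Measuring columns by their distance to a subspace gives the Frobenius bound, and measuring them along one direction gives the spectral bound. Applying the inequality only to the unselected columns improves both constants.
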